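# A Randomized Flow Deviation Method with $1/\epsilon$ Convergence for the Maximum Concurrent Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a randomized variant of the flow deviation method that solves the maximum concurrent flow problem on a graph with $m$ edges, to relative error $\epsilon$, with an expected $O(\epsilon^{-1}m\log(m/\epsilon))$ exact shortest path computations, whatever the capacities and demands. It uses $O(m)$ further arithmetic operations per computation and $O(m)$ working storage. Previous bounds for methods of this kind grow as $\epsilon^{-2}$. In exact arithmetic we obtain the same gain for the maximum multicommodity flow problem, and for packing and covering linear programs given by an exact linear optimization oracle.

## 1 Introduction

Given a network with $n$ vertices, $m$ capacitated edges and $k$ demands between pairs of vertices, the *maximum concurrent flow problem* asks for the largest $\Gamma^*$ such that $\Gamma^*$ times each demand can be routed at once. A standard way to approximate this linear program is to put lengths on the edges, send flow along shortest paths, and adjust the lengths. Such methods need little storage, and they apply to any family of routes over which a linear function can be minimized.

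An early example is the flow deviation method of Fratta, Gerla and Kleinrock [FGK73]. Bienstock and Raskina [BR02] proved that a version of it attains relative error $\epsilon$ after $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow computations. With shortest paths in place of minimum-cost flows, their bound is multiplied by $\rho^2$, where the *width* $\rho$ depends on the ratios of demands to capacities. They conjectured that a refinement of their algorithm would need only shortest paths and yet be independent of $\rho$.

A parallel line of work, begun by Shahrokhi and Matula [SM90], uses exponential or logarithmic potentials; see [PST95], [GrK96], and [Ko26] for a recent account. It led to width-independent algorithms with $O^*(\epsilon^{-2}(m+k))$ shortest path computations [GK07], [F00], where $O^*$ hides logarithmic factors. Karakostas [K08] removed the term $k$, Mądry [M10] made the computations cheaper with dynamic data structures, and [MRV11] treats general packing problems with $k$ blocks. In all of this work the dependence on the accuracy is $\epsilon^{-2}$ or worse. Klein and Young [KY15] proved a lower bound of order $\rho\epsilon^{-2}\log m$, but it applies only when $\rho\epsilon^{-2}$ is below $\sqrt m$.

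The known ways of improving the exponent leave this framework. Bienstock and Iyengar [BI06] obtain $\epsilon^{-1}$ by solving quadratic subproblems. Sherman [S17] obtains time $O^*(\epsilon^{-1}mk)$ for undirected graphs, and Chen, Graur and Sidford [CGS25] obtain $\epsilon^{-1}m^{1+o(1)}k$ for directed graphs, in both cases with machinery specific to network flows. The accelerated packing algorithms of [AO19] and [DK26] work with all the columns of the constraint matrix. Cutting plane methods [JLSW20] need only $O^*(m)$ rounds of shortest path computations, but they store a dense $m\times m$ matrix and spend order $m^2$ time on each round.

In this paper we show that shortest paths and linear overhead suffice for $\epsilon^{-1}$. Our algorithm repeatedly pushes the least-served commodity along a shortest path until the congestion has risen by a random amount, and then lengthens the one edge that stopped the push by another random amount. We prove the following.

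- The maximum concurrent flow problem is solved to relative error $\epsilon$ with an expected $O(\epsilon^{-1}m\log(m/\epsilon))$ single-source shortest path computations, $O(m)$ further operations for each, and $O(m)$ working storage (Corollary 4.5). For integer data bounded by $U$, numbers of $O(\log(mU/\epsilon))$ bits suffice (Corollary 4.9).
- In exact arithmetic the same operation counts hold for the maximum multicommodity flow problem (Theorem 4.11).
- Packing problems with $m$ rows and $k$ blocks need an expected $O(\epsilon^{-1}(m+k)\log((m+k)/\epsilon))$ linear optimizations over a single block, with $O(m+\log k)$ further operations for each (Corollary 4.4). Covering problems need $O(\epsilon^{-1}m\log^2(m/\epsilon))$ linear optimizations, with $O(m)$ further operations for each (Corollary 4.10).

Up to logarithmic factors, these bounds improve those of the potential methods by a factor $1/\epsilon$. As in [BR02], the basic algorithm consults $\epsilon$ only to decide when to stop. Its output always comes with a dual certificate.

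On graphs with $m=O(n)$ and $\Omega(n)$ sources the running time is $O(\epsilon^{-1}n^2\log n\log(n/\epsilon))$, against $\epsilon^{-1}n^{2+o(1)}$ for [CGS25]. For unrestricted routing on dense graphs, or with few sources, [CGS25] remains faster. Unlike the potential methods, ours needs its subproblems solved exactly.

## 2 Definitions

Consider a directed or undirected graph without isolated vertices, with capacities $u_e>0$. Commodity $j$ has a source $s_j$, a sink $t_j\neq s_j$ reachable from it, and a demand $d_j>0$. The pairs $(s_j,t_j)$ are distinct. To a path from $s_j$ to $t_j$ we associate the *column* $a\in\mathbb R^m$ with $a_e=d_j/u_e$ on the edges of the path and $a_e=0$ elsewhere. Let $A_j$ be the set of these columns. With $\|\cdot\|$ the maximum norm, the maximum concurrent flow problem is

$$
\textbf{(P)}\qquad \Gamma^*=\max\ \gamma\quad\text{s.t.}\quad \Big\|\sum_{j=1}^k\sum_{a\in A_j}x_{j,a}\,a\Big\|\le 1,\qquad \sum_{a\in A_j}x_{j,a}\ge\gamma\ \ \forall j,\qquad x\ge0 .
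$$

We call $\gamma$ the *throughput*, and the vector inside the norm the *load* of $x$. For $0<\epsilon\le1/2$, a feasible solution is *$\epsilon$-approximate* if its throughput is at least $(1-\epsilon)\Gamma^*$.

We will treat **P** in more generality. Each $A_j$ may be any nonempty finite set of nonzero, nonnegative vectors. The norm may be any *monotone* norm, meaning that $\|v\|\le\|v'\|$ whenever $|v_e|\le|v'_e|$ for all $e$. We scale the coordinates so that each unit vector $\chi_e$ has norm 1. Then

$$\|v\|_\infty\le\|v\|\le\|v\|_1 .\tag{1}$$

With the maximum norm, **P** is the general packing problem with $k$ blocks. For $y\in\mathbb R^m$ write

$$D_j(y)=\min_{a\in A_j}a\cdot y,\qquad D(y)=\sum_jD_j(y),\qquad c_j=D_j(\mathbf 1)>0 .$$

A *pricing call* returns, for given $j$ and $y>0$, a column $a_j(y)$ attaining $D_j(y)$. For flows this is a shortest path computation with lengths $y_e/u_e$. The function $D$ is concave, nondecreasing and piecewise linear, and $A(y)=\sum_ja_j(y)$ is a supergradient of $D$ at $y$.

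For $\ell>0$, let $g(\ell)$ be a subgradient of the norm at $\ell$. For the maximum norm we take $g(\ell)=\chi_e$, where $\ell_e$ is a largest entry. Monotonicity and the triangle inequality give

$$0\le g(\ell)\le\mathbf 1,\qquad g(\ell)\cdot v\le\|v\|\quad\forall v.\tag{2}$$

Ties in $a_j(y)$ and $g(\ell)$ are broken by fixed (Borel) rules. Except in Corollary 4.9, we count an exact operation on real numbers, or the drawing of a uniform or exponential variable, as one step. Throughout, $q=m+k$.

## 3 The central idea

This section is informal. Suppose there is one commodity and the norm is the maximum norm. The flow deviation method alternates between rescaling the flow and mixing in flow on a shortest path. We rescale the capacities instead, so that flow, once routed, is never touched again. We keep the load $\ell$, the amount routed $r$, and a vector of prices $y$.

**OUTLINE**

**A.** Raise the permitted load from $\|\ell\|$ to $\|\ell\|+\xi$.

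**B.** Push flow along a shortest path until some edge $e$ reaches the permitted load.

**C.** Add $\eta$ to $y_e$, and go to **A**.

By weak duality, both terms of the *gap*

$$G=\big(\|\ell\|-r/\Gamma^*\big)+\big(\|y\|_1-\Gamma^*D(y)\big)$$

are nonnegative. If $\xi$ and $\eta$ have mean 1, the relative error after $N$ iterations is about $G/N$. An $\epsilon^{-2}$ bound corresponds to a gap growing as $\sqrt N$. We will show that it grows only as $\log N$.

Let $a$ be the column used in **B**. Suppose that $e$ is the most loaded edge throughout **B**, and that the path stays shortest throughout **C**. Then $r$ grows by $\xi/a_e$ and $D(y)$ grows by $\eta a_e$. The map $(\xi,\eta)\mapsto(\xi/a_e,\eta a_e)$ preserves area, however large or small $a_e$ may be. This is why the width will not appear. The main work is to show that the preservation of area survives, as an inequality, when the bottleneck and the path do change.

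Now let $\xi$ and $\eta$ be exponential variables. The probability density of a whole run is $\exp(-\sum\xi-\sum\eta)$, which depends only on where the run starts and ends. Together, these two facts bound the density of the state $(\ell,r,y)$ by a multiple of $e^{-G}$, where the multiple does not depend on $N$. The state is almost certainly in a box of volume $N^{O(m)}$, so $G=O(m\log N)$ with high probability.

With several commodities the same argument works if each iteration serves the commodity that is furthest behind.

## 4 The algorithm

All random choices below are made afresh, and exponential variables have mean 1. The vector $b$ is a small fictitious load whose only purpose is to give the initial state a density.

**Algorithm RFD**

**Step 0.** (Initialization.) Draw $b$ uniformly from $(0,1]^m$ and $y$ uniformly from $[1,3]^m$. For each $j$, draw $r_j$ uniformly from $[0,1/D_j(y)]$ and set $x_{j,a_j(y)}=r_j$. All other entries of $x$ are zero. Set $\ell=b+\sum_jr_ja_j(y)$ and $w=\|y\|_1$.

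**Step 1.** (Pricing.) Let $j$ be the first index that minimizes $r_j$, and let $a=a_j(y)$.

**Step 2.** (Deviation.) Draw an exponential variable $\xi$ and find $\sigma>0$ with $\|\ell+\sigma a\|=\|\ell\|+\xi$. Add $\sigma$ to $x_{j,a}$ and to $r_j$, and set $\ell\leftarrow\ell+\sigma a$.

**Step 3.** (Price increase.) Draw an exponential variable $\eta$. Set $y\leftarrow y+\eta\,g(\ell)$ and $w\leftarrow w+\eta$.

**Step 4.** If the number of iterations so far is a multiple of $q$, compute

$$R=\frac{\min r}{\|\ell\|}\cdot\frac{D(y)}{w},$$

and if $R\ge1-\epsilon$, output $x/\|\ell\|$ and **terminate**. Otherwise go to **Step 1**.

**End.**

For the maximum norm the step-size is simply

$$\sigma=\min_{e:\,a_e>0}\frac{\|\ell\|+\xi-\ell_e}{a_e}.\tag{3}$$

### 4.1 Analysis of Algorithm RFD

For the analysis we let the algorithm run forever, and a superscript $N$ denotes a value after $N$ iterations. The *state* $S^N=(\ell^N,r^N,y^N)$ lies in

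$$\Omega=\{(\ell,r,y)\ :\ \ell>0,\ r\ge0,\ y\ge\mathbf 1\}\subseteq\mathbb R^{2m+k}.$$

Let $X_N$ and $Y_N$ be the sums of the first $N$ values of $\xi$ and of $\eta$, respectively, and put

$$\Delta_N=X_N+Y_N-\frac{\min r^N}{\Gamma^*}-\Gamma^*D(y^N),\qquad C=\prod_j(3c_j).$$

The analysis rests on the following inequality, which is proved in Section 4.2.

**Theorem 4.1** *For every $N\ge0$ and every Borel set $B\subseteq\Omega$,*

$$\mathbb E\big[e^{\Delta_N}\,\mathbb 1\{S^N\in B\}\big]\ \le\ C\,\mathrm{vol}(B).$$

We first show that the output is always correct.

**Lemma 4.2** *At all times $x/\|\ell\|$ is feasible with throughput $\min r/\|\ell\|$, and*

$$\frac{\min r}{\|\ell\|}\ \le\ \Gamma^*\ \le\ \frac{w}{D(y)} .$$

*In particular, $x/\|\ell\|$ is $\epsilon$-approximate if $R\ge1-\epsilon$.*

*Proof.* The load of $x$ is $\ell-b$, which lies between $0$ and $\ell$. This gives feasibility and the first inequality. Next, $y\cdot v\le w\|v\|$ for every $v$: this holds initially by (1), and Step 3 preserves it by (2). If $v$ is the load of an optimal solution, then $\Gamma^*D(y)\le y\cdot v\le w$. ■

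**Lemma 4.3** *Let $N\ge2q$ and $h>0$. With probability at least $1-e^{-h}-4e^{-N/6}$,*

$$1-R^N\ \le\ \frac{8q\ln(4N)+2h}{N}.$$

*Proof.* Let $\mathcal E$ be the event that $X_N$ and $Y_N$ both lie in $[N/2,2N]$. The Chernoff bounds for the two tails of a sum of exponential variables are $e^{-N(\ln2-1/2)}$ and $e^{-N(1-\ln2)}$. So $\mathcal E$ fails with probability at most $4e^{-N/6}$.

In Step 0 we have $r_j\|a_j(y)\|_1\le r_jD_j(y)\le1$. Hence $\|\ell^0\|\le q$, and clearly $w^0\le3m$. Moreover $\|\ell^N\|=\|\ell^0\|+X_N$ and $w^N=w^0+Y_N$. Thus on $\mathcal E$ we have $\|\ell^N\|\le3N$ and, by (2), $y^N\le3N\cdot\mathbf 1$. Every column in $A_j$ has 1-norm at least $c_j$, so $c_jr_j\le\|\ell\|_1$. Consequently, on $\mathcal E$ the state $S^N$ lies in

$$B=(0,4N]^m\times\prod_j[0,4mN/c_j]\times[1,4N]^m,$$

and

$$C\,\mathrm{vol}(B)\le(4N)^{2m}(12mN)^k\le(4N)^{2q}.\tag{4}$$

By Theorem 4.1 and Markov's inequality, the probability that $\mathcal E$ holds and $\Delta_N>2q\ln(4N)+h$ is at most $e^{-h}$.

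Suppose then that $\mathcal E$ holds and $\Delta_N\le2q\ln(4N)+h$. By Lemma 4.2, the numbers $G_1=\|\ell^N\|-\min r^N/\Gamma^*$ and $G_2=w^N-\Gamma^*D(y^N)$ are nonnegative. Since $N\ge4$,

$$G_1+G_2\ \le\ q+3m+\Delta_N\ \le\ 5q+2q\ln(4N)+h\ \le\ 4q\ln(4N)+h.\tag{5}$$

Finally, $R^N=(1-G_1/\|\ell^N\|)(1-G_2/w^N)\ge1-2(G_1+G_2)/N$. ■

**Corollary 4.4** *Algorithm RFD finds an $\epsilon$-approximate solution of* **P**. *The expected numbers of iterations and of pricing calls are $O(\epsilon^{-1}q\log(q/\epsilon))$. For the maximum norm, each iteration takes $O(m+\log k)$ further operations (amortized), and the algorithm stores $O(q)$ numbers apart from its output.*

*Proof.* Let $p=16q/\epsilon$, and let $N_1$ be the first multiple of $q$ that is at least $2p\ln(4p)$. For $N\ge N_1$ we have $p\ln(4N)\le N$. Lemma 4.3 with $h=\epsilon N/4$ then gives

$$\Pr[R^N<1-\epsilon]\le5e^{-\epsilon N/6}\qquad(N\ge N_1).\tag{6}$$

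Summing over the multiples of $q$, the expected number of iterations is at most $N_1+O(q+1/\epsilon)$. Step 0 makes $k$ pricing calls, and Step 4 makes $k$ calls once in $q$ iterations.

For the maximum norm we use (3), and keep the $r_j$ in a heap. No step depends on $x$, so its increments can be written out as they occur, with the factor $1/\|\ell\|$ written last. ■

**Corollary 4.5** *The maximum concurrent flow problem can be solved to relative error $\epsilon$ with an expected $O(\epsilon^{-1}m\log(m/\epsilon))$ single-source shortest path computations. The expected time is $O(\epsilon^{-1}m(m+n\log n)\log(m/\epsilon))$, and the storage is $O(m)$ numbers apart from input and output. The flow is output as a weighted list of trees.*

*Proof.* As in [K08], merge the commodities that share a source. A column of a merged commodity is a sum of one column from each of its members. This does not change $\Gamma^*$, because the convex hull of a sum of sets is the sum of their convex hulls. Now $k\le n\le2m$. A pricing call computes one shortest path tree, and obtains the column by accumulating demands from the leaves up. ■

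### 4.2 Proof of Theorem 4.1

Write $\theta=\Gamma^*$. Integrals over $\ell$, $r$ and $y$ are taken over the ranges that define $\Omega$, and integrals over $\xi$, $\eta$ and $\sigma$ over $(0,\infty)$. All integrands are nonnegative Borel functions, so the order of integration is immaterial. We treat Steps 2 and 3 separately.

**Lemma 4.6** *Fix $y\ge\mathbf 1$, and let $(\ell',r')$ be the result of applying Steps 1 and 2 to $(\ell,r)$ with the value $\xi$. Then for every $H\ge0$,*

$$\iiint e^{\min r/\theta}H(\ell',r')\,d\xi\,d\ell\,dr\ \le\ \iint\theta\,\big(g(\ell)\cdot A(y)\big)\,e^{\min r/\theta}H(\ell,r)\,d\ell\,dr .$$

*Proof.* Consider the part $I_j$ of the left-hand side in which Step 1 chooses $j$, and let $a=a_j(y)$. For fixed $\ell$, the function

$$\varphi(\sigma)=\|\ell+\sigma a\|-\|\ell\|,\qquad\sigma\ge0,$$

is convex, nondecreasing and unbounded, and $\varphi(0)=0$. Its derivative is $g(\ell+\sigma a)\cdot a$ except at countably many points.

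We substitute $\xi=\varphi(\sigma)$. Then, for fixed $\sigma$, we translate the other variables to $\ell'=\ell+\sigma a$ and $r'=r+\sigma\chi_j$. Since $j$ was chosen, $r'_j-\sigma=\min r\le\min r'$. Dropping all other restrictions on $\sigma$ gives

$$I_j\le\iint\big(g(\ell')\cdot a\big)H(\ell',r')\left[\int\mathbb 1\{r'_j-\sigma\le\min r'\}\,e^{(r'_j-\sigma)/\theta}\,d\sigma\right]d\ell'\,dr'.\tag{7}$$

The expression in brackets equals $\theta e^{\min r'/\theta}$, for every $j$. Summing over $j$ completes the proof. ■

**Lemma 4.7** *Fix $g\ge0$. Then for every $H\ge0$,*

$$\iint\theta\,\big(g\cdot A(y)\big)\,e^{\theta D(y)}H(y+\eta g)\,d\eta\,dy\ \le\ \int e^{\theta D(y)}H(y)\,dy .$$

*Proof.* Translate to $y'=y+\eta g$. The coefficient of $H(y')$ on the left becomes

$$\int\theta\,\big(g\cdot A(y'-\eta g)\big)\,e^{\theta D(y'-\eta g)}\,d\eta,\tag{8}$$

taken over those $\eta$ with $y'-\eta g\ge\mathbf 1$. These form an interval that starts at 0. Since $A$ is a supergradient of the piecewise linear function $D$, the integrand is the derivative of $-e^{\theta D(y'-\eta g)}$ except at finitely many points. Hence (8) is at most $e^{\theta D(y')}$. ■

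We now combine the two lemmas. Let $S'(S,\xi,\eta)$ be the state that follows $S$. For $F\ge0$ on $\Omega$, define

$$(KF)(S)=\iint F\big(S'(S,\xi,\eta)\big)\,d\xi\,d\eta,\qquad\Phi(\ell,r,y)=e^{\min r/\theta+\theta D(y)} .$$

For each $y$, apply Lemma 4.6 to $H(\ell,r)=\int F(\ell,r,y+\eta g(\ell))\,d\eta$. This yields

$$\int_\Omega\Phi\,KF\le\iint e^{\min r/\theta}\left[\iint\theta\,\big(g(\ell)\cdot A(y)\big)\,e^{\theta D(y)}F(\ell,r,y+\eta g(\ell))\,d\eta\,dy\right]d\ell\,dr .$$

Applying Lemma 4.7 to the bracket, with $g=g(\ell)$, we obtain

$$\int_\Omega\Phi\,KF\ \le\ \int_\Omega\Phi\,F .\tag{9}$$

The joint density of the first $2N$ exponential variables is $e^{-X_N-Y_N}$. Therefore

$$\mathbb E\big[e^{X_N+Y_N}F(S^N)\big]=\mathbb E\big[(K^NF)(S^0)\big].$$

Given $r^0$ and $y^0$, the vector $\ell^0$ is a translate of $b$. So the density of $S^0$ is at most $\prod_jD_j(y)\le C$ on its support. Since $\Phi\ge1$, using (9) $N$ times gives

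$$\mathbb E\big[e^{X_N+Y_N}F(S^N)\big]\ \le\ C\int_\Omega\Phi\,K^NF\ \le\ C\int_\Omega\Phi\,F .\tag{10}$$

Taking $F=\mathbb 1_B/\Phi$ gives the theorem. ■

### 4.3 Choosing the step-size

An argument about volumes might seem to depend on exact real step-sizes. We show that a polynomially fine grid is enough. Let $c=\sum_jc_j$, fix $N\ge2q$, and let

$$0<\delta\le\frac1{4mN^2\max\{1,c\}} .\tag{11}$$

In the *rounded algorithm*, $\sigma$ is rounded up to a multiple of $\delta$. Likewise $\eta$ is rounded up to a multiple of some $\delta'\in(0,\delta]$, which may depend on $g(\ell)$. A run is abandoned if $\|\ell\|$ or an entry of $y$ would exceed $4N$. Lemma 4.2 is unaffected by these changes.

**Lemma 4.8** *With probability at least $1-e^{-h}-4e^{-N/6}$, the rounded algorithm completes $N$ iterations and satisfies the inequality in Lemma 4.3.*

*Proof.* We analyze the run without abandonment, and $X_N,Y_N$ still denote sums of the unrounded variables. Routing each commodity on $a_j(\mathbf 1)$ shows that $1/\theta\le c$. For $y\in[1,4N]^m$ we also have

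$$\|A(y)\|_1\le D(y)\le4Nc,\qquad\theta D(y)\le\|y\|_1\le4mN,\tag{12}$$

where $\theta D(y)\le\|y\|_1$ follows as in Lemma 4.2. We need only functions $F$ that vanish unless $y\in[1,4N]^m$. Since prices never decrease, $KF$ then has the same property.

In Lemma 4.6, the values of $\xi$ that lead to a given $\sigma\in\{\delta,2\delta,\dots\}$ form an interval. By convexity its length is

$$\varphi(\sigma)-\varphi(\sigma-\delta)\le\delta\,g(\ell+\sigma a)\cdot a .$$

So (7) holds with $\int d\sigma$ replaced by $\delta\sum_\sigma$. The bracket becomes a geometric series, and is at most

$$\frac{\delta\,e^{\min r'/\theta}}{1-e^{-\delta/\theta}}\ \le\ e^{\delta/\theta}\,\theta e^{\min r'/\theta}\ \le\ e^{1/N}\theta e^{\min r'/\theta}.$$

In Lemma 4.7, the integral (8) becomes the sum of $\nu e^{\theta D(y)}$ over the points $y=y'-\delta'g,\ y'-2\delta'g,\dots$ with $y\ge\mathbf 1$, where $\nu=\delta'\theta\,g\cdot A(y)$. By (2), (11) and (12), $\nu\le1/N$. The supergradient inequality gives $\theta D(y-\delta'g)\le\theta D(y)-\nu$. As $\nu\le e^\nu(1-e^{-\nu})$,

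$$\nu e^{\theta D(y)}\le e^{1/N}\big(e^{\theta D(y)}-e^{\theta D(y-\delta'g)}\big).$$

The sum telescopes, and is at most $e^{1/N}e^{\theta D(y')}$.

Thus (9) holds with an extra factor $e^{2/N}$. For the set $B$ of Lemma 4.3, Theorem 4.1 therefore holds with an extra factor $e^2$.

On the event $\mathcal E$, rounding adds at most $N\delta\le1$ to $w$ and to each $y_e$, so $y$ stays in $[1,4N]^m$. By (12) it then adds at most $N\cdot4Nc\delta\le1$ to $\|\ell\|$. Hence the run is not abandoned, and $S^N\in B$. Altogether the bound on $G_1+G_2$ grows by at most 4. Since $q+3m+4\le5q$, the final bound in (5) still holds. ■

We use the rounded algorithm with $N=N_1$ from the proof of Corollary 4.4, and restart if it has not succeeded by then. By (6), the expected number of runs is $O(1)$.

**Corollary 4.9** *Suppose the capacities and demands are integers not exceeding $U$. Then Corollary 4.5 holds for an algorithm that stores rationals of $O(\log(mU/\epsilon))$ bits, and reads an expected $O(\log(mU/\epsilon))$ binary digits of each exponential variable.*

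*Proof.* Here $c\le n^2mU$, so we may take $\delta=1/(4m^2n^2N^2U)$. When $g(\ell)=\chi_e$, take $\delta'=\delta u_e/U$. In Step 0, draw $b_e$, $r_j$ and $y_e$ uniformly from the multiples of $\delta/u_e$, $\delta$ and $\delta u_e/U$, respectively, in their ranges. Each $a_e$ is a multiple of $1/u_e$, so the state stays on the lattice with these spacings.

Replace volume by the measure that gives each lattice point the volume of one cell. The proof of Lemma 4.8 applies only translations to the state variables, and these now preserve the lattice. The density of $S^0$ is still at most $C$. In (4), the term $12mN$ becomes at most $12mN+3$, and the final bound stands. So Lemma 4.8 applies.

All edge lengths $y_e/u_e$ are multiples of $\delta/U$, and hence so are all distances. Every stored quantity therefore has numerator and denominator polynomial in $mU/\epsilon$.

Finally, by (3), the values of $\xi$ at which the rounded $\sigma$ changes lie in at most $m$ arithmetic progressions of spacing at least $\delta/U$. The probability that $i$ fractional digits of $\xi$ fail to determine the rounded $\sigma$ is thus $O(2^{-i}mU/\delta)$. The same holds for $\eta$. ■

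Rounding also lets us find $\sigma$ by bisection when the norm is itself given by an oracle. Let $Q$ be a finite set of nonnegative vectors in $\mathbb R^m$, let $\beta>0$ be a vector, and consider a feasible *covering problem*

$$\min\Big\{\sum_{v\in Q}\lambda_v\ :\ \sum_{v\in Q}\lambda_vv\ge\beta,\ \lambda\ge0\Big\}.$$

**Corollary 4.10** *A cover of cost at most $(1-\epsilon)^{-1}$ times the minimum can be found with an expected $O(\epsilon^{-1}m\log^2(m/\epsilon))$ exact maximizations of nonnegative linear functions over $Q$, and $O(m)$ further operations for each.*

*Proof.* With $m$ maximizations, scale the rows so that $\max_{v\in Q}v_e=1$ for every $e$. Then multiply $\beta$ by a constant so that its largest entry is 1. Apply the rounded algorithm with

$$\|\ell\|=\max_{v\in Q}\sum_ev_e|\ell_e|,\qquad k=1,\qquad A_1=\{\chi_e/\beta_e:1\le e\le m\},$$

where $g(\ell)$ is a maximizing $v\in Q$. Here $c=1$, and we take $\delta'=\delta=1/(4mN^2)$. Problem **P** is the dual of the covering problem, so $\Gamma^*$ is the minimum cost.

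At all times $y$ is dominated by a known nonnegative combination of members of $Q$ of total weight $w$. Initially we cover each $y_e\chi_e$ using a member with $v_e=1$, and Step 3 adds a multiple of a member of $Q$. Since $D(y)=\min_ey_e/\beta_e$, dividing this combination by $D(y)$ gives a cover. On termination its cost is $w/D(y)\le\Gamma^*/(1-\epsilon)$.

The rounded $\sigma$ is the least multiple of $\delta$ with $\|\ell+\sigma a\|\ge\|\ell\|+\xi$. As $\|a\|\ge1$, only $\sigma\le4N$ need be considered. Bisection therefore takes $O(\log N)$ maximizations. ■

### 4.4 The maximum multicommodity flow problem

Let **M** be the problem obtained from **P** by dropping the constraints on throughput and maximizing the total flow $f=\sum_{j,a}x_{j,a}$. In this section $\Gamma^*=\theta$ denotes its value. We could merge all the $A_j$ into one set, but every iteration would then need $k$ pricing calls. Instead we keep for each commodity a possibly outdated distance $z_j\le D_j(y)$, and change Algorithm RFD as follows.

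- In **Step 0**, set $x=0$ and $\ell=b$, and draw $z_j$ uniformly from $[0,D_j(y)]$. The vector $r$ is not used.
- In **Step 1**, let $j$ be the first index that minimizes $z_j$. Let $a=a_j(y)$ and reset $z_j\leftarrow a\cdot y$.
- In **Step 4**, use $R=f\min z/(\|\ell\|\,w)$.

Note that flow is pushed along $a$ even if $a\cdot y$ turns out to be much larger than the old $z_j$.

**Theorem 4.11** *In exact arithmetic, the modified algorithm solves* **M** *to relative error $\epsilon$ within the bounds of Corollary 4.4. For the maximum multicommodity flow problem the bounds of Corollary 4.5 hold.*

*Proof.* As in Lemma 4.2, $f/\|\ell\|\le\Gamma^*\le w/\min z$, so the output is correct. The state space is now

$$\Omega=\{(\ell,y,z)\ :\ \ell>0,\ y\ge\mathbf 1,\ 0\le z_j\le D_j(y)\ \forall j\}.$$

Define

$$\Phi=e^{\theta\min z},\qquad(KF)(S)=\iint e^{-\sigma/\theta}F\big(S'(S,\xi,\eta)\big)\,d\xi\,d\eta .$$

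We claim that (9) holds. Let $I_j$ be the part of $\int\Phi\,KF$ in which $j$ is chosen. Discarding a null set, we may assume $z_i<D_i(y)$ for all $i$.

Let $z'$ be $z$ with its $j$th entry replaced by $D_j(y)$. Given $j$, the next state does not depend on $z_j$, and $z_j=\min z\le\min z'$. Integrating out $z_j$ therefore contributes at most $e^{\theta\min z'}/\theta$.

Next, substitute $\xi=\varphi(\sigma)$ and translate $\ell$ as in Lemma 4.6. This introduces the factor $g\cdot a_j(y)$, where $g=g(\ell')$, and $\int e^{-\sigma/\theta}d\sigma$ contributes at most $\theta$. Finally, translate to $y'=y+\eta g$. Writing $z_{-j}$ for the other entries of $z$, we obtain

$$I_j\le\int\big(g\cdot a_j(y)\big)\,(\Phi F)(\ell',y',z')\,d\eta\,dy'\,dz_{-j}\,d\ell',\tag{13}$$

where $y=y'-\eta g$ is restricted by $y\ge\mathbf 1$ and by $z_i<D_i(y)$ for $i\ne j$.

As a function of $\eta$, the entry $z'_j=D_j(y'-\eta g)$ is nonincreasing and piecewise linear, with derivative $-g\cdot a_j(y)$. So wherever this derivative is nonzero we may replace $(g\cdot a_j(y))\,d\eta$ by $dz'_j$ in (13).

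It remains to see that different indices $j$ give different states. For a state $(\ell',y',z')$ let

$$\eta_i=\sup\{t\ge0\ :\ D_i(y'-t\,g(\ell'))\ge z'_i\},$$

and let $\Omega_j$ be the set of states with $\eta_j<\eta_i$ for all $i\neq j$. A state that contributes to (13) has $\eta_j=\eta$, by the supergradient inequality and $g\cdot a_j(y)>0$. It has $\eta_i>\eta$ for $i\ne j$, by continuity. Hence $I_j\le\int_{\Omega_j}\Phi F$. The sets $\Omega_j$ are disjoint, which proves the claim.

The initial density is at most $C'=1/\prod_jc_j$. The argument leading to (10) now gives Theorem 4.1, with $C'$ in place of $C$ and with

$$\Delta_N=X_N+Y_N-f^N/\theta-\theta\min z^N .$$

Let $B$ be the set of states in which all entries of $\ell$ and $y$ are at most $4N$. There $z_j\le4Nc_j$, so $C'\,\mathrm{vol}(B)\le(4N)^{2q}$. The proofs of Lemma 4.3 and Corollary 4.4 then apply, with $f$ in place of $\min r$ and $\min z$ in place of $D(y)$.

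For flows in a graph, take all $d_j=1$ and let each block be the *union* of the sets of columns with a common source. Then $k\le n$, and a pricing call is one single-source computation. ■

### 4.5 Comments on Algorithm RFD

**(i)** The barrier used in [FGK73] and [BR02] is the delay function $\Psi(v)=\sum_ev_e/(1-v_e)$. For $\tau>0$, the set $\{v:\|v\|_\infty<1,\ \Psi(|v|)\le\tau\}$ is the unit ball of a monotone norm. With this norm, suitably scaled, Corollary 4.4 maximizes throughput subject to a bound on delay. Step 2 becomes a line-search on $\Psi$, and Step 3 adds a multiple of $\nabla\Psi$ to the prices.

Any feasible flow, multiplied by $1-\epsilon$, has $\Psi\le m/\epsilon$. So $\tau=m/\epsilon$ solves the maximum concurrent flow problem to relative error $2\epsilon$. This gives a rational barrier method with the properties conjectured in [BR02], and with a better exponent. It differs from their Algorithm FD in that gradients are accumulated, and we claim nothing new about Algorithm FD itself.

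**(ii)** Corollary 4.4 applies directly to restricted routings. If paths are limited to $L$ edges, pricing takes $O(Lm)$ time by the Bellman-Ford method, and the total time is $O^*(\epsilon^{-1}Lm^2)$. In lossy networks, pricing is a variant of Dijkstra's algorithm [FW02], and generalized concurrent flow takes time $O^*(\epsilon^{-1}m(m+k))$. A budget on nonnegative costs is just one more row.

**(iii)** The bound (5) on the gap is tight up to the logarithm. Take $m$ parallel edges of unit capacity and one unit demand, so that $\Gamma^*=m$. Each iteration changes one entry of $\ell$. Hence for $N\ge m$ the $i$th largest entry of $\ell^N$ is at most $\|\ell^{N-i+1}\|$. Since $G_1\ge\|\ell^N\|-\|\ell^N\|_1/m$, we get $\mathbb E[G_1]\ge(m-1)/2$.

**(iv)** Exact pricing is used in Lemma 4.7, where the returned columns must be supergradients of a single function. We do not know whether the result extends to approximate pricing, or whether it has a deterministic counterpart.

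**(v)** Several ingredients have precedents. Pushing flow up to a bottleneck in order to avoid the width is due to Garg and Könemann [GK07]. Saving pricing calls by not keeping every distance current is due to Fleischer [F00].

The outline in Section 3 is a form of Brown's fictitious play [B51], whose continuous-time version converges at rate $1/t$ [H98]. Markakis and Santorinaios [MS26] give a discrete variant for matrix games with a $1/N$ rate. Their constant depends on a condition number of the matrix, and they observe a linear dependence on the dimension experimentally.

Moving along a line until an energy has risen by an exponential variable is the basic step of rejection-free and event-chain Monte Carlo methods [PW12], [BKW09]. Lemmas 4.6 and 4.7 are modeled on the invariance calculations for such methods.

### 4.6 Computational outlook

We have not tested Algorithm RFD. It retains the two practical features that [BR02] credits to flow deviation: there is no potential to tune to $\epsilon$, and there are no exponentially large lengths. In addition, with the maximum norm only one length changes in each iteration, so shortest path trees could often be updated instead of recomputed.

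On the other hand, Lemma 4.3 guarantees nothing during the first $q\log q$ or so iterations. Any advantage over the potential methods is therefore most likely to appear at small $\epsilon$.
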